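# A Short Analysis of Zero-Order Extra Step Methods for Nonsmooth Distributed Min-Max Problems

Claude

*Autonomous unpublished manuscript*

Chen, Lobanov and Rogozin gave convergence rates for a centralized and a decentralized zero-order extra step method on nonsmooth saddle point problems. Their proof passes to a smooth problem and invokes concentration of measure and the theory of distributed stochastic extragradient methods. We give a self-contained proof that needs neither, and that does not use the Lipschitz constant of the smoothed gradient. One inequality, obtained by expanding a square, covers both methods in both the convex-concave and the strongly convex-strongly concave case.

The argument also removes a factor $\sqrt d$ from the Euclidean iteration count and makes the number of gossip steps per iteration independent of the accuracy. The published bounds need two qualifications: the smoothing error must be added, and the target accuracy must be small enough. Examples show that no proof can avoid either.

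**Keywords:** saddle point problems, zero-order methods, distributed optimization

## Introduction

The subject of this note is the problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y):=\frac1m\sum_{i=1}^m f_i(x,y),\tag{1}$$

where node $i$ of a network can evaluate the Lipschitz convex-concave function $f_i$ but cannot differentiate it. The paper [Chen, Lobanov, Rogozin, 2023], cited below as [CLR], gives rates for two methods, one with a server (Theorem 1) and one without (Theorem 2). We prove both theorems by a single argument.

### Related work

The proof in [CLR] follows the scheme of [Gasnikov et al., 2022, Sections 3.4–3.5] and has three inputs. The first is a Lipschitz bound for the gradient of the ball average of $f$. The second is the variance bound of [Shamir, 2017], which rests on concentration on the sphere; Poincaré inequalities can be used instead [Akhavan et al., 2023]. The third is a set of four convergence results for smooth problems from [Beznosikov, Samokhin, Gasnikov, 2020].

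The closest precedents for our approach concern a single machine. Zero-order mirror descent is analyzed without a Lipschitz gradient in [Shamir, 2017; Beznosikov, Sadiev, Gasnikov, 2020; Dvinskikh et al., 2022]. The mirror-prox theorem of [Juditsky, Nemirovski, Tauvel, 2011] allows nonsmooth operators, and with Lemma 1 below it would also handle the centralized convex-concave case.

Our tools are classical. The divergence theorem is used as in [Flaxman, Kalai, McMahan, 2005]. The variance bound is a spherical form of the Maurey–Pisier rotation argument [Pisier, 1986]; see also [Bobkov, Volzone, 2024]. Tracking the mean of the nodes and their disagreement is standard for distributed subgradient methods [Nedić, Ozdaglar, 2009]. The accelerated gossip procedure is from [Liu, Morse, 2011].

### Our contribution

Smoothing at radius $r$ already costs an error proportional to $r$, and moving a query point by $O(r)$ costs no more. We therefore treat both the extra step and the disagreement between nodes as displacements of the query point in an ordinary projected subgradient step. The inequality that measures progress also bounds these displacements, when the current mean is used as the comparison point.

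This eliminates the first and third inputs above. The second becomes an integral along a half circle.

### Paper organization

"Definitions and conditions" fixes the setting, and "Smoothing technique" proves the only lemma. "Centralized and decentralized extra step methods" proves the theorems and derives the published bounds. "Discussion and future work" contains the examples and a supplement, on which the proofs do not depend.

## Definitions and conditions

### Notation

The norm $\|\cdot\|$ is Euclidean. The sets $\mathcal X,\mathcal Y$ are convex and compact. Their product $\mathcal Z\subset\mathbb R^d$, $d\ge2$, has diameter $\Omega$, and $\operatorname{proj}$ is the Euclidean projection onto it. For $z=(x,y)$ and $u=(u_x,u_y)$ put

$$Jz=(x,-y),\qquad D_i(z,u)=f_i(x,u_y)-f_i(u_x,y),\qquad D=\frac1m\sum_i D_i .$$

**Definition 1.** The duality gap of $z\in\mathcal Z$ is $\operatorname{gap}(z)=\max_{u\in\mathcal Z}D(z,u)$.

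A tuple $\mathbf v=(v_1,\dots,v_m)$ of vectors has mean $\bar v$ and variance $V(\mathbf v)=\frac1m\sum_i\|v_i-\bar v\|^2$. For every $u$,

$$\frac1m\sum_i\|v_i-u\|^2=\|\bar v-u\|^2+V(\mathbf v).\tag{2}$$

The methods query points up to distance $r$ from $\mathcal Z$. As usual, the following conditions are therefore imposed on the product of the closed $r$-neighborhoods of $\mathcal X$ and $\mathcal Y$.

**Condition 1.** Every $f_i$ is convex-concave.

**Condition 2** (only where stated). Every $f_i$ is $\mu$-strongly convex-strongly concave.

**Condition 3.** The oracle returns values $f_i(z,\xi)$ with mean $f_i(z)$. The function $f_i(\cdot,\xi)$ is $\Lambda_i(\xi)$-Lipschitz in $x$ and in $y$, where $\mathbb E\Lambda_i(\xi)^2\le M_2^2$.

Exact function values are a special case. Put $G=\sqrt2M_2$. Then $f_i$ is $G$-Lipschitz, and $D_i(\cdot,u)$ is convex and $G$-Lipschitz.

## Smoothing technique

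Let $e$ be uniform on the unit sphere and independent of $\xi$. The two-point estimator and its mean are

$$g_i(z,\xi,e)=\frac d{2r}\bigl(f_i(z+re,\xi)-f_i(z-re,\xi)\bigr)Je,\qquad F_i(z)=\mathbb E\,g_i(z,\xi,e).$$

**Lemma 1.** *Under Conditions 1 and 3, for all $z,u\in\mathcal Z$:*

1. $\|F_i(z)\|\le G$;
2. $\langle F_i(z),z-u\rangle\ge D_i(z,u)-Gr$;
3. $\mathbb E\|g_i(z,\xi,e)\|^2\le\sigma^2:=5dG^2$.

*Proof.* Let $w$ be uniform in the ball of radius $r$ about $z$. Being Lipschitz, $f_i$ is almost surely differentiable at $w$. The ratio of the surface area of the ball to its volume is $d/r$, so the symmetry $e\mapsto-e$ and the divergence theorem give

$$F_i(z)=\frac dr\,\mathbb E\bigl[f_i(z+re)Je\bigr]=\mathbb E\,J\nabla f_i(w).\tag{3}$$

This proves the first claim. By Condition 1,

$$D_i(w,u)\le\langle J\nabla f_i(w),w-u\rangle\le\langle J\nabla f_i(w),z-u\rangle+Gr .$$

Taking expectations and applying Jensen's inequality on the left proves the second.

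For the third, fix $\xi$. The function $\psi=f_i(\cdot,\xi)$ is Lipschitz with constant $\Lambda=\sqrt2\Lambda_i(\xi)$. By extension and mollification it is a uniform limit of smooth $\Lambda$-Lipschitz functions, so we may assume it is smooth.

Let $e,e'$ be the first two columns of a uniformly random orthogonal matrix. The half circle $e_\alpha=e\cos\alpha+e'\sin\alpha$, $0\le\alpha\le\pi$, joins $e$ to $-e$. For each $\alpha$, the pair $(e_\alpha,\dot e_\alpha)$ has the law of $(e,e')$. Thus, given $e_\alpha$, the velocity $\dot e_\alpha$ is a uniform unit vector in a space of dimension $d-1$. By Cauchy–Schwarz,

$$\mathbb E\bigl(\psi(z+re)-\psi(z-re)\bigr)^2\le\pi r^2\int_0^\pi\mathbb E\langle\nabla\psi(z+re_\alpha),\dot e_\alpha\rangle^2\,d\alpha\le\frac{\pi^2r^2\Lambda^2}{d-1}.$$

Multiply by $d^2/(4r^2)$, average over $\xi$, and use $\pi^2d/(4(d-1))\le5$. $\square$

## Centralized and decentralized extra step methods

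Both algorithms are those of [CLR]. They run for $k$ iterations with a budget of $T\ge2k$ estimates per node and batch size $b=\lfloor T/(2k)\rfloor$. At each time $s=0,\frac12,1,\dots$, node $i$ computes the average $g_i^s$ of $b$ estimates at its current point, each with a fresh independent pair $(\xi,e)$. Put

$$\tau^2=\frac{\sigma^2}{mb},\qquad S^2=G^2+\tau^2 .$$

Since $bk\ge T/4$, we have

$$\frac{\tau^2}{k}\le\frac{40\,dM_2^2}{mT}.\tag{4}$$

### Centralized case

> **Algorithm 1.** Start at $z^0\in\mathcal Z$. For $t=0,\dots,k-1$ and $s=t,\,t+\frac12$:
>
> 1. node $i$ computes $g_i^s$ at $z^s$ and sends it to the server;
> 2. the server broadcasts $z^{s+1/2}=\operatorname{proj}(z^t-\gamma\bar g^s)$.

We write $\bar z^s$ for the mean of the nodes' points, which here is simply $z^s$, and set $\hat z=\frac1k\sum_{t<k}\bar z^{t+1/2}$.

**Theorem 1.** *Let Conditions 1 and 3 hold with $r=\varepsilon/(2M_2)$, where $\varepsilon>0$. Algorithm 1 has the following guarantees.*

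- *With $\gamma=\Omega/(S\sqrt{10k})$,*

$$\begin{aligned}\mathbb E\operatorname{gap}(\hat z)&\le\frac{\varepsilon}{\sqrt2}+\frac{6M_2\Omega}{\sqrt k}+27M_2\Omega\sqrt{\frac d{mT}}\\&\le\varepsilon+\frac{18M_2\Omega^2}{rk}+27M_2\Omega\sqrt{\frac d{mT}}.\end{aligned}\tag{5}$$

- *Under Condition 2, let $z^\star$ be the saddle point of (1). With $\gamma=\min\{r/M_2,\ \ln(mT)/(\mu k)\}$,*

$$\mathbb E\|\bar z^k-z^\star\|^2\le\frac{12\varepsilon}\mu+\|z^0-z^\star\|^2\exp\Bigl(-\frac{\mu kr}{M_2}\Bigr)+\frac{406\,dM_2^2\ln(mT)}{\mu^2mT}.\tag{6}$$

*Proof.* We allow inexact averaging, so that the proof also serves for Theorem 2. Let $z_i^0=z^0$ and

$$z_i^{s+1/2}=\operatorname{proj}\bigl([Q(\mathbf z^t-\gamma\mathbf g^s)]_i\bigr),\qquad s=t,\ t+\tfrac12,$$

where the map $Q$ preserves means and satisfies

$$V(Q\mathbf v)\le\rho^2V(\mathbf v),\qquad\rho^2\le\frac1{4m}.\tag{7}$$

Algorithm 1 is the case $\rho=0$.

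The noise $\zeta^s=\bar g^s-\frac1m\sum_iF_i(z_i^s)$ has mean zero given the past. Independence and Lemma 1 give

$$\mathbb E\|\zeta^s\|^2\le\tau^2,\qquad\mathbb E\|\bar g^s\|^2\le S^2,\qquad\mathbb E\|g_i^s\|^2\le G^2+\sigma^2/b\le mS^2 .$$

Projection does not increase the distance to a point $u\in\mathcal Z$. Applying (2) and (7) and expanding $\|\bar z^t-\gamma\bar g^s-u\|^2$, we obtain

$$\frac1m\sum_i\|z_i^{s+1/2}-u\|^2\le\|\bar z^t-u\|^2-2\gamma\langle\bar g^s,\bar z^t-u\rangle+R_s,\tag{8}$$

where $R_s=\gamma^2\|\bar g^s\|^2+\rho^2V(\mathbf z^t-\gamma\mathbf g^s)$. We use this inequality twice.

First take $u=\bar z^t$. This bounds the displacements:

$$V(\mathbf z^{s+1/2})\le\frac1m\sum_i\|z_i^{s+1/2}-\bar z^t\|^2\le R_s.\tag{9}$$

From $V(\mathbf z^t-\gamma\mathbf g^s)\le2V(\mathbf z^t)+\frac{2\gamma^2}m\sum_i\|g_i^s\|^2$ we get $\mathbb ER_s\le\frac32\gamma^2S^2+\frac12\mathbb EV(\mathbf z^t)$. Since $V(\mathbf z^0)=0$, induction using (9) gives $\mathbb ER_s\le3\gamma^2S^2$ for all $s$.

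Next write $w_i=z_i^{t+1/2}$, and let $c$ be either $\bar z^t$ or $\bar z^{t+1/2}$. By Lemma 1 and the Lipschitz property of $D_i$,

$$\langle F_i(w_i),\bar z^t-u\rangle\ge D_i(c,u)-Gr-G\|w_i-\bar z^t\|-G\|w_i-c\| .$$

By (9), each of the last two norms averages over $i$ to at most $\sqrt{R_t}$. Substitute this into (8) with $s=t+\frac12$, whose left side is at least $\|\bar z^{t+1}-u\|^2$. For all $u\in\mathcal Z$ simultaneously,

$$2\gamma D(c,u)\le\|\bar z^t-u\|^2-\|\bar z^{t+1}-u\|^2-2\gamma\langle\zeta^{t+1/2},\bar z^t-u\rangle+N_t.\tag{10}$$

Here $N_t=2\gamma Gr+4\gamma G\sqrt{R_t}+R_{t+1/2}$ does not depend on $u$. Since $G\le S$ and $4\sqrt3+3<10$, we have $\mathbb EN_t\le2\gamma Gr+10\gamma^2S^2$.

#### Convex-concave objectives

Sum (10) with $c=\bar z^{t+1/2}$ and use the convexity of $D(\cdot,u)$. Split $\bar z^t-u$ as $(\bar z^t-z^0)+(z^0-u)$ and maximize over $u$:

$$2\gamma k\operatorname{gap}(\hat z)\le\Omega^2+2\gamma\Omega\Bigl\|\sum_t\zeta^{t+1/2}\Bigr\|-2\gamma\sum_t\langle\zeta^{t+1/2},\bar z^t-z^0\rangle+\sum_tN_t .$$

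The noises are martingale differences. Hence the inner products have mean zero, and the norm has mean at most $\tau\sqrt k$. Therefore

$$\mathbb E\operatorname{gap}(\hat z)\le Gr+\frac{\Omega^2}{2\gamma k}+5\gamma S^2+\frac{\Omega\tau}{\sqrt k}.\tag{11}$$

For the chosen $\gamma$, this is at most $\varepsilon/\sqrt2+(\sqrt{10}+1)\Omega(G+\tau)/\sqrt k$, and (4) gives the first line of (5). The second follows from

$$\frac{6M_2\Omega}{\sqrt k}\le\frac{18M_2\Omega^2}{rk}+\frac{rM_2}2,\qquad\frac{rM_2}2=\frac\varepsilon4 .$$

#### Strongly convex-strongly concave objectives

Since $x^\star$ minimizes $f(\cdot,y^\star)$ and $y^\star$ maximizes $f(x^\star,\cdot)$, Condition 2 gives $D(z,z^\star)\ge\frac\mu2\|z-z^\star\|^2$ on $\mathcal Z$. Put $\Delta_t=\mathbb E\|\bar z^t-z^\star\|^2$. Taking $c=\bar z^t$ and $u=z^\star$ in (10) yields

$$\Delta_{t+1}\le(1-\gamma\mu)\Delta_t+2\gamma Gr+10\gamma^2S^2 .$$

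Along a segment of length $2r$, the slope of $f(\cdot,y)$ rises by at least $2\mu r$ and stays in $[-M_2,M_2]$. So $\gamma\mu\le\mu r/M_2\le1$, and we may iterate:

$$\Delta_k\le\Delta_0\exp(-\gamma\mu k)+\frac{2Gr+10\gamma S^2}\mu.\tag{12}$$

The choice of $\gamma$ and (4) give

$$2Gr+10\gamma G^2\le12\varepsilon,\qquad10\gamma\tau^2\le\frac{400\,dM_2^2\ln(mT)}{\mu mT},$$

and $\exp(-\gamma\mu k)\le\exp(-\mu kr/M_2)+1/(mT)$. Finally, $\frac\mu2\Delta_0\le D(z^0,z^\star)\le G\sqrt{\Delta_0}$, so $\Delta_0\le8M_2^2/\mu^2\le6dM_2^2\ln(mT)/\mu^2$. Substituting into (12) proves (6). $\square$

### Decentralized case

Let $W$ be the symmetric gossip matrix of the network. It satisfies $W\mathbf 1=\mathbf 1$, and its eigenvalues on $\mathbf 1^\perp$ have modulus at most $\lambda<1$. Put

$$\chi=\frac1{1-\lambda},\qquad\eta=\frac{1-\sqrt{1-\lambda^2}}{1+\sqrt{1-\lambda^2}} .$$

The procedure $\operatorname{FastMix}(\mathbf v,H)$ starts from $\mathbf v^{-1}=\mathbf v^0=\mathbf v$, iterates $\mathbf v^{h+1}=(1+\eta)W\mathbf v^h-\eta\mathbf v^{h-1}$, and returns $\mathbf v^H$.

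> **Algorithm 2.** Start at $z_i^0=z^0\in\mathcal Z$. For $t=0,\dots,k-1$ and $s=t,\,t+\frac12$:
>
> 1. node $i$ computes $g_i^s$ at $z_i^s$;
> 2. the nodes compute $\mathbf v=\operatorname{FastMix}(\mathbf z^t-\gamma\mathbf g^s,H)$;
> 3. node $i$ sets $z_i^{s+1/2}=\operatorname{proj}(v_i)$.

**Theorem 2.** *Suppose that $(2H+1)\exp(-H/\sqrt\chi)\le1/(2\sqrt m)$, which holds for some $H=O(\sqrt\chi\ln(2m\chi))$. With the conditions and stepsizes of Theorem 1, Algorithm 2 satisfies (5) and (6).*

*Proof.* FastMix preserves means, so only (7) needs checking. It multiplies an eigenvector of $W$ with eigenvalue $\nu\in[-\lambda,\lambda]$ by $P_H$, where

$$P_{-1}=P_0=1,\qquad P_{h+1}=(1+\eta)\nu P_h-\eta P_{h-1}.$$

Because $(1+\eta)\lambda=2\sqrt\eta$, the characteristic roots $\omega,\omega'$ both have modulus $\sqrt\eta$. The recurrence gives $P_h-\omega P_{h-1}=(\omega')^h(1-\omega)$, so $|P_h|\le(2h+1)\eta^{h/2}$ by induction. Also $\sqrt\eta\le\exp(-\sqrt{1-\lambda^2})\le\exp(-1/\sqrt\chi)$. Thus (7) holds with $\rho=(2H+1)\exp(-H/\sqrt\chi)$. $\square$

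### The published bounds

Let $M$ be the Lipschitz constant in the $\ell_p$-norm, $1/p+1/q=1$, and $a_q^2=\min\{2q-1,\,32\log d-8\}\,d^{2/q-1}$. The rates in [CLR] for the gap and the squared distance are

$$\frac{\sqrt dM\Omega^2}{rK}+\kappa M_2\Omega\sqrt{\frac d{mT}},\qquad\|z^0-z^\star\|^2\exp\Bigl(-\frac{\mu Kr}{\sqrt dM}\Bigr)+\kappa^2\frac{dM_2^2}{\mu^2mT},\tag{13}$$

with $\kappa=a_q/r$. They are stated up to constants and, except for the centralized gap, up to logarithms. We have corrected two misprints: the interchanged variables in the definition of the gap, and the missing square on the distance.

In the centralized case $K=k$. In the decentralized case $k=\lfloor K/H\rfloor$, and [CLR] suppresses the network factor $H$, including in the exponent. That factor appears as $\sqrt\chi$ in the results quoted there.

Since $\|\cdot\|_p\le\sqrt d\,\|\cdot\|$, we may take $M_2\le\sqrt dM$. So, **for every $p\ge1$, (5) and (6) imply (13)**, with two qualifications.

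1. The smoothing errors $\varepsilon$ and $O(\varepsilon/\mu)$ are added. The first appears in the proof in [CLR], but neither is displayed in the statements.
2. We need $\kappa\ge1$, that is, $\varepsilon\le2a_qM_2$. For $p=2$ this reads $\varepsilon\le2\sqrt3M_2$. The bounds (5) and (6) themselves hold for every $\varepsilon$.

The decentralized gap bound in [CLR] has a further factor $b^{-1/2}$ in $\kappa$, which enters by a slip between equations (7) and (8) of that paper. That version also follows whenever its $\kappa$ is at least $1$.

## Discussion and future work

### Both qualifications are necessary

**Example 1 (the smoothing error).** Let $\mathcal X,\mathcal Y$ be unit balls, $r=1$ and $z^0=0$. Let every $f_i$ equal

$$\|x\|^2-\|y\|^2+\tfrac1{20}x_1(1-\|z\|^2).$$

For $\|z\|\le3$, the Hessian of the last term has norm at most $6\|z\|/20<1$. The conditions hold with $\mu=1$ and $M_2=5$.

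The function is even on the unit sphere, so every estimate at $0$ vanishes and neither algorithm moves, whatever $\gamma,k,T$ are. But $\nabla_xf(0)\ne0$, so $0$ is not a saddle point, although both expressions in (13) tend to zero as $K,T\to\infty$. Replacing $f$ by $\beta f(\cdot/\beta)$ and scaling $\mathcal Z$ and $r$ by $\beta$ shows that errors of order $\varepsilon$ and $\varepsilon/\mu$ occur for every $\varepsilon$.

**Example 2 (small $\kappa$).** Let $m=1$, $z^0=0$ and $\mathcal Y=\{0\}\subset\mathbb R$, and let $\mathcal X$ be the unit ball of $\mathbb R^{2T}$. Take $f=\frac12\|x-a\|^2-\frac12y^2$, where $a$ is a coordinate vector. For $r\le1$ the conditions hold with $\mu=1$ and $M_2=3$.

The iterates lie in the span of the $x$-parts of at most $T$ random directions, and this span does not depend on $a$. The squared distances from the $2T$ coordinate vectors to it sum to at least $T$. So for some $a$ the expected squared error is at least $\frac12$ and the expected gap is at least $\frac14$, for every stepsize.

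Fix a small $r$, take $k=j^2$ and $T=2j^3$, and let $j\to\infty$. The first terms in (13) tend to zero and $d/T\to2$. Hence (13) fails, even with the smoothing errors added, whenever $\kappa$ decays like a power of $j$. This happens for $a_q$ with $p<2$, for the factor $b^{-1/2}$, and, after rescaling by $\beta=j$, for the factor $1/r$.

### The smoothed problem

Theorems 1 and 2 concern problem (1). On the way to them, [CLR] uses rates for the ball average $\tilde f$ of $f$, which have no smoothing error. Our proof bypasses these rates. For completeness we derive them by the usual extragradient argument [Juditsky, Nemirovski, Tauvel, 2011; Beznosikov, Samokhin, Gasnikov, 2020].

By (3), $F=\frac1m\sum_iF_i$ equals $J\nabla\tilde f$. The middle expression in (3), with $\mathbb E|\langle e,h\rangle|\le\|h\|/\sqrt d$, shows that each $F_i$ is Lipschitz with constant $L=\sqrt dG/r$. Let $\gamma\le1/(4L)$ and put

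$$z=\bar z^t,\qquad w=\operatorname{proj}(z-\gamma\bar g^t),\qquad z^+=\operatorname{proj}(z-\gamma\bar g^{t+1/2}).$$

Add the projection inequalities $\langle z-\gamma\bar g^t-w,z^+-w\rangle\le0$ and $\langle z-\gamma\bar g^{t+1/2}-z^+,u-z^+\rangle\le0$, and apply Young's inequality:

$$2\gamma\langle\bar g^{t+1/2},w-u\rangle\le\|z-u\|^2-\|z^+-u\|^2-\|w-z\|^2+\gamma^2\|\bar g^{t+1/2}-\bar g^t\|^2 .$$

By (7), the points $z_i^t,z_i^{t+1/2},z_i^{t+1}$ are within $\delta=\rho(\Omega+\gamma\sigma)$ of $z,w,z^+$ respectively, in root mean square over $i$ and the randomness. Hence $\bar g^t-F(z)-\zeta^t$ and $\bar g^{t+1/2}-F(w)-\zeta^{t+1/2}$ have root mean square at most $L\delta$. It follows that

$$2\gamma\langle F(w),w-u\rangle+\tfrac12\|w-z\|^2\le\|\bar z^t-u\|^2-\|\bar z^{t+1}-u\|^2-2\gamma\langle\zeta^{t+1/2},w-u\rangle+N_t',$$

where $N_t'$ does not depend on $u$ and $\mathbb EN_t'=O(\gamma^2\tau^2+\delta\Omega+\delta^2)$. Choose $H=\widetilde O(\sqrt\chi)$ so that $\delta(\Omega+\delta+\gamma G)\le\gamma^2\tau^2$. For Algorithm 1, $\delta=0$.

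Let $\tilde D$ and $\tilde z^\star$ refer to $\tilde f$. The left side is at least $2\gamma\tilde D(\bar z^{t+1/2},u)-2\gamma G\|\bar z^{t+1/2}-w\|$. Under Condition 2 we have $\gamma\mu\le\frac14$, and at $u=\tilde z^\star$ strong monotonicity bounds the left side below by

$$2\gamma\mu\|w-u\|^2+\tfrac12\|w-z\|^2\ge\gamma\mu\|z-u\|^2.$$

The point $w$ is determined before $\zeta^{t+1/2}$ is drawn. So the same two summations give (11) and (12) for $\tilde f$, with $Gr$ deleted and $S^2$ replaced by $O(\tau^2)$. Take $\gamma$ to be the smaller of $1/(4L)$ and, respectively, $\Omega/(\tau\sqrt k)$ or $\ln(mT)/(\mu k)$. The expected gap and squared distance for $\tilde f$ are then at most

$$O\Bigl(\frac{L\Omega^2}k+M_2\Omega\sqrt{\frac d{mT}}\Bigr),\qquad\|z^0-\tilde z^\star\|^2\exp\Bigl(-\frac{\mu k}{4L}\Bigr)+\widetilde O\Bigl(\frac{dM_2^2}{\mu^2mT}\Bigr).$$

### Further questions

By (5), expected gap $\varepsilon\le M_2\Omega$ is reached with $k=O(M_2^2\Omega^2/\varepsilon^2)$ iterations and $O((1+d/m)M_2^2\Omega^2/\varepsilon^2)$ estimates per node. The factor $\sqrt d$ in the earlier iteration count thus comes from the analysis and its stepsize. With subgradients, a sliding method needs only $O(\sqrt\chi/\varepsilon)$ communication rounds [Kuruzov et al., 2022]. We leave open whether a zero-order version of that method has an equally short analysis.
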